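# Identity Testing for Bayesian Networks without Balancedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks are a standard way to specify a distribution over many variables, and a basic question about such a model is whether it agrees with new data. For $n$ binary variables on a known graph of bounded in-degree, $O(\sqrt n/\varepsilon^2)$ samples detect a discrepancy of $\varepsilon$ in total variation, provided that the model is *balanced*, meaning that none of its local configurations is rare. For general models the best available bound is linear in $n$, and it has been open whether balancedness is needed. In this work we show that it is. On forests we determine the sample complexity up to constant factors; for fixed small $\varepsilon$ it is $\Theta(\sqrt{n\log\log n})$. With two parents per node the loss is polynomial, as $\Omega(n^{1/2+1/386})$ samples are necessary. We also give a test that uses $O(\sqrt n/\varepsilon^2+n^{3/4}/\varepsilon)$ samples on every graph of bounded in-degree.

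## 1 Introduction

Bayesian networks are used in medical diagnosis, genetics, and reliability analysis, where domain knowledge often supplies the graph. Before a fitted network is used on a new population, one would like to check that its conditional probabilities still hold. This is the problem of *identity testing*. It is attractive because checking a model can take far fewer samples than fitting it again.

Canonne et al. (2017) showed that about $\sqrt n$ samples suffice when the reference network is balanced. For fixed in-degree and accuracy, this means that every conditional probability, and the probability of every configuration of a node's parents, is at least roughly $n^{-1/2}$. Networks that describe rare diseases or rare faults need not satisfy this condition. For product distributions it is known to be unnecessary. Once the graph has edges, the best general bound has been $\tilde O(n/\varepsilon^2)$ (Daskalakis and Pan, 2017; Canonne et al., 2026).

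In this work we show that **the square-root rate fails without balancedness, by an iterated logarithm on forests and by a power of $n$ with two parents per node**. The reason is that earlier nodes decide which conditional probabilities a sample gives information about. An alternative distribution can use small changes at early nodes to reduce the information about large changes at later ones. We also develop weighted tests that limit this effect. They are optimal on forests and use a sublinear number of samples on all graphs of bounded in-degree.

## 2 Problem Formulation

Let $\mathcal G$ be a directed acyclic graph on $n$ topologically ordered nodes, each with at most $d$ parents. A *cell* $s=(i,a)$ is a node together with a configuration of its parents. There are $N\le 2^dn$ cells. A point $X\in\{0,1\}^n$ *visits* $s$ if $X_{\mathrm{pa}(i)}=a$, and $I_s$ denotes the indicator of this event. A Bayesian network $P$ on $\mathcal G$ draws the nodes in order and sets $X_i=1$ with probability $p_s$, where $s$ is the visited cell.

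The tester knows $\mathcal G$ and $P$. It receives $m$ independent samples from an unknown network $Q$ on $\mathcal G$, with parameters $q_s$. It must accept if $Q=P$ and reject if $\mathrm{TV}(P,Q)\ge\varepsilon$, in each case with probability at least $2/3$. Let $m^*(n,d,\varepsilon)$ be the least $m$ that suffices for every $\mathcal G$ and $P$. Canonne et al. (2017) prove that for an absolute constant $\varepsilon_0$, which we take to be at most $1/4$,
$$m^*(n,d,\varepsilon)\ge c\,2^{d/2}\sqrt n/\varepsilon^2\qquad\text{when } d<n/2,\ \varepsilon\le\varepsilon_0. \tag{1}$$
They match this bound for balanced $P$. We ask whether it can be matched for all $P$.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We write
$$\mu_s=\mathbb E_PI_s,\qquad \nu_s=\mathbb E_QI_s,\qquad \Delta_s=q_s-p_s,\qquad \gamma_s=p_s(1-p_s).$$
The squared Hellinger distance $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2\le\chi^2$. In particular, $h_s=H^2(\mathrm{Ber}(p_s),\mathrm{Ber}(q_s))$ satisfies
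$$h_s\le|\Delta_s|,\qquad \gamma_sh_s\le\Delta_s^2\le2h_s. \tag{2}$$

## 3 Weighted Collision Tests

We reveal the data one cell at a time, across all samples, in topological order. The number $M_s$ of visits to $s$ is then known before the outcomes $O_{s,1},\dots,O_{s,M_s}$ are revealed, and these outcomes are conditionally independent $\mathrm{Ber}(q_s)$ variables. Define
$$U_s=\sum_{i\ne j}(O_{s,i}-p_s)(O_{s,j}-p_s).$$
Given predictable weights $W_s\in[0,\lambda]$, the noise level and the signal are
$$V=\sum_sW_s^2M_s(M_s-1)\gamma_s^2,\qquad G=\sum_sW_sM_s(M_s-1)\Delta_s^2.$$
The *weighted collision test* rejects if $V>\lambda^2$ or if some partial sum of the terms $W_sU_s$ reaches $K\lambda/2$. For a large constant $K$, it rarely accepts when $G\ge K\lambda$, however the counts depend on one another (Lemma 1). With the convention $1/0=\infty$, we use two choices of weights:
$$W_s^{\rm count}=\min\Big\{\lambda,\frac1{M_s\gamma_s}\Big\},\qquad W_s^{\rm model}=\min\Big\{\lambda,\frac1{m\mu_s\gamma_s}\Big\}.$$

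### 3.1 Intuition for the Weights

Apart from the cap, model weights divide each observation by $\sqrt{m\mu_s\gamma_s}$. Each cell then contributes at most one to $\mathbb E_PV$, so the noise has order $\sqrt N$. The expected signal is at least of order $m\sum_s(\nu_s/\mu_s)\nu_sh_s$. A distant alternative has $\sum_s\nu_sh_s\gtrsim\varepsilon^2$. If $\nu_s\approx\mu_s$, we therefore expect $\sqrt N/\varepsilon^2$ samples to suffice.

For rare cells, however, $\nu_s/\mu_s$ can be made small at little cost. As an example, take a large group of cells, each of which is reached by two routes. One route is a rare event private to the cell. The other is a single event shared by the group and a hundred times as likely. Removing the shared event hardly changes the distribution, yet it divides every $\nu_s/\mu_s$ by about one hundred.

A tester can respond by splitting each cell according to its route, which increases $N$. The sample complexity thus depends on how many routes must be kept apart. On a forest this number is of order $\log\log n$. With two parents per node it can be a power of $n$.

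### 3.2 Sample Complexity

Let $\Lambda=\log\big(2+\log n/\log(1/\varepsilon)\big)$.

**Theorem 1 (Forests).** *For all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\frac{\sqrt{n\Lambda}}{\varepsilon^2}\le m^*(n,1,\varepsilon)\le C\,\frac{\sqrt{n\Lambda}}{\varepsilon^2}.$$

The factor $\Lambda$ has order $\log\log n$ for fixed $\varepsilon$, and it is bounded when $\varepsilon$ is polynomially small.

**Theorem 2 (Two Parents).** *For all $n$, $\;m^*(n,2,1/4)\ge c\,n^{1/2+1/386}$.*

The balanced rate therefore cannot be recovered even up to a factor $n^{o(1)}$. We have not optimized the exponent.

**Theorem 3 (Arbitrary Graphs).** *For every $\mathcal G$ and $P$, the test with count weights and $\lambda=\sqrt N$ succeeds with*
$$m=C\big(\sqrt N/\varepsilon^2+N^{3/4}/\varepsilon\big)$$
*samples.*

This test needs only one pass over the data and does not compute marginals of $P$. It matches (1) when $\varepsilon\le N^{-1/4}$.

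### 3.3 Choice of Cells on a Forest

We first put the forest in *standard form*. Add a root with constant value $0$, and insert deterministic copies of nodes until each node has at most two children. This leaves at most $2n+1$ nodes and preserves all distances. Relabel values so that $P(X_v=0)\ge1/2$ for every $v$. From now on, in the forest upper bound, $n$ denotes the size of the resulting tree $T$.

A *$b$-skeleton* of $T$ is a subset $T'$ with the following properties:

- It contains the root and is closed under lowest common ancestors.
- Its size is at most $\max\{1,2|T|/b\}$.
- Each $v\in T'$ is the nearest $T'$-ancestor of at most $2b$ nodes outside $T'$.

Skeletons exist, and the marginals on them are again tree networks in standard form (Lemma 3). For $b=1$ we take $T'=T$.

Fix integers $b_0\ge1$ and $2^{33}\le D\le\max\{2^{33},n^{1/4}\}$, and put $b_1=D$. For $i\ge1$, let $b_{i+1}=b_i^2$ if $6\mid i$ and $b_i<n^{1/8}$, and let $b_{i+1}=b_i$ otherwise. Set $T_0=T$ and let $T_{i+1}$ be a $b_i$-skeleton of $T_i$. Stop at the first $J\ge1$ for which $T_J$ contains only the root.

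We regard a sample as a sequence of symbols $Y_v$, indexed by $v\in T_1$ in topological order. The symbol $Y_v$ lists the values of the nodes whose nearest strict ancestor in $T_1$ is $v$. After padding, it has $\kappa=2^{2b_0+2}$ possible values. Its law given the past depends only on $X_v$.

The *checkpoints* of $v$ are $v_1=v,v_2,\dots,v_J$, where $v_{i+1}$ is the nearest ancestor of $v_i$ in $T_{i+1}$, possibly $v_i$ itself. We use the refined cells $s=(v,j)$, $1\le j\le J$, with
$$I_s=\mathbf 1\{X_{v_1}=\dots=X_{v_{j-1}}=1,\ X_{v_j}=0\}. \tag{3}$$
Exactly one cell is visited for each $v$, and there are at most $nJ$ cells. The *main test* runs a weighted collision test with model weights on the outcomes $\mathbf 1\{Y_v=y\}$, separately for each $y$, and rejects if any of these rejects. The full test also tests the skeletons recursively.

## 4 Related Work

Canonne et al. (2017) is the closest work. They obtain the optimal rate for balanced networks and for all product distributions. Daskalakis and Pan (2017) avoid balancedness by using subadditivity of $H^2$ to find one small set of nodes whose marginal has changed. Canonne et al. (2026) report the resulting bound, $\tilde O(2^{d/2}n/\varepsilon^2)$, as the strongest known to them for two networks on a common graph. When the graph of $Q$ is unknown, linearly many samples are necessary (Canonne et al., 2017; Daskalakis et al., 2018). Those lower bounds hide the edges, whereas in ours the graph is given to the tester.

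Quadratic statistics with the diagonal removed are standard in distribution testing; see, for example, Acharya et al. (2015). Predictable weights that control the conditional variance of a martingale are used for bandit data by Hadad et al. (2021) and Zhang et al. (2021). Zhang et al. show that a lower bound on the resulting random curvature suffices, even when it does not concentrate. Lemma 1 uses this technique for a quadratic statistic.

Lemma 2 is a stopped form of the Hellinger chain rule of Jayram (2009) and Foster et al. (2024). Our skeletons are a version of the tree partitions of Frederickson (1985). The lower bounds use the chi-square mixture method (Ingster and Suslina, 2003; Paninski, 2008). Theorem 2 also uses sets with small pairwise intersections, as in Nisan and Wigderson (1994), and shares partial computations in the manner of Yates (1937).

## 5 Hard Instances

Both lower bounds come from one kind of network. A *gadget* consists of a finite set of *sites* and a family of subsets $B$, called *blocks*, with masses $\omega_B>0$. Take $R$ disjoint copies of the gadget. Under $P$, each block has an independent source $\sigma_B\sim\mathrm{Ber}(8\omega_B/R)$. Each site $z$ has an activity and a conditionally independent output,
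$$X_z=\bigvee_{B\ni z}\sigma_B,\qquad Y_z\sim\mathrm{Ber}(X_z/2).$$

An *attack* on a gadget is a random pair $(\rho,A)$. The number $\rho_B\ge0$ multiplies the probability of source $B$, and $A$ is the set of sites whose outputs are biased.

**Condition 1 (Centered Multipliers).** The variables $\rho_B-1$ have mean zero and are uncorrelated.

**Condition 2 (Isolated Sites).** Each block that meets $A$ either has $\rho_B=0$, or has $\rho_B=1$ and contains exactly one site of $A$.

We call blocks of the second kind *live* and write $\psi$ for their total mass.

**Condition 3 (Mass).** $\mathbb E\psi\ge1/4$. For some $L\ge1$, each of $\psi$, $\max_B\omega_B$, and $\sum_B\omega_B(\rho_B-1)^2$ is at most $L$ with probability one.

For two independent attacks $(\rho,A)$ and $(\rho',A')$, let $\omega(z)$ be the total mass of the blocks that contain $z$ and are live in both. Define
$$\mathcal E_1=\sum_B\omega_B^2\,\mathrm{Var}(\rho_B)^2,\qquad \mathcal E_2=\mathbb E\sum_{z\in A\cap A'}\omega(z)^2.$$
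These quantities measure the evidence in the sources and in the outputs.

**Proposition 1 (Lower Bound from an Attack).** *Suppose Conditions 1–3 hold, $R\ge CL$, and $\varepsilon\le1/4$. Testing $P$ against the $\varepsilon$-far networks obtained by changing source probabilities and the output probabilities of active sites requires*
$$m\ge c\min\Big\{\frac RL,\ \sqrt{\frac R{\mathcal E_1+\varepsilon^4\mathcal E_2}}\Big\}.$$
*The same holds if one observes, and measures distance on, any function of the sample that retains all $(X_z,Y_z)$.*

For Theorem 1 the blocks are nested, with doubly exponentially growing sizes. For Theorem 2 they are subcubes whose directions form an error-correcting code. Appendix A gives both constructions.

## 6 Discussion

**Immediate questions.** For fixed $d\ge2$ and fixed small $\varepsilon$, we do not determine the exponent of $n$. Our results place it between $1/2+1/386$ and $3/4$.

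**Larger alphabets.** The forest upper bound uses the fact that a binary node has only one rare value, so that a route is described by a single index $j$. With three values, a sample can move between two rare values at several levels, and the rate may be different.

**Interventions.** Our hard instances rely on passive observation. A tester that can set the parents of a node controls the counts $M_s$ directly. It would be useful to know how many interventions restore the square-root rate.

# Appendix

## A Lower Bounds

### A.1 Proof of Proposition 1

Draw an independent attack for each copy. Give each attacked site an independent uniform bias $\theta_z\in\{-4\varepsilon,4\varepsilon\}$, and put $\theta_z=0$ elsewhere. Write $p_B=8\omega_B/R$. Define the random alternative $Q$ by
$$\sigma_B\sim\mathrm{Ber}(\rho_Bp_B),\qquad Y_z\sim\mathrm{Ber}\big(X_z(1+\theta_z)/2\big).$$
Since $\rho\le2+(\rho-1)^2$, Condition 3 and $R\ge CL$ ensure that all source probabilities are at most $1/2$.

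**Distance.** The sum of $p_B$ over the live blocks of all copies has mean at least $2$. Its variance is at most $8L/R$ times its mean. By Chebyshev's inequality, it is at least $1$ with probability at least $0.9$. In that case some attacked site is active with $Q$-probability at least $1-1/e>1/2$.

Let $g=\mathrm{sign}(\theta_z)(2Y_z-1)$, where $z$ is the first active attacked site, and let $g=0$ if there is none. Then $|g|\le1$, $\mathbb E_Pg=0$, and $\mathbb E_Qg\ge2\varepsilon$. Thus $\mathrm{TV}(P,Q)\ge\varepsilon$, already on the variables $(X_z,Y_z)$.

**Indistinguishability.** Consider one copy and two independent alternatives $Q,Q'$. Summing out the outputs gives
$$\sum_x\frac{Q(x)Q'(x)}{P(x)}=\sum_\sigma\prod_Bt_B(\sigma_B)\prod_{z\in A\cap A'}(1+X_z\theta_z\theta'_z),$$
where
$$t_B(1)=p_B\rho_B\rho'_B,\qquad t_B(0)+t_B(1)=1+a_B,\qquad a_B=\frac{p_B}{1-p_B}(\rho_B-1)(\rho'_B-1).$$
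By Condition 2, a block containing a site of $A\cap A'$ has $t_B(1)=0$ unless it is live in both attacks. In the latter case $t_B=\mathrm{Ber}(p_B)$, and the block contains no other site of $A\cap A'$. The sum therefore factors as
$$\prod_B(1+a_B)\prod_{z\in A\cap A'}(1+\theta_z\theta'_z\pi_z)\le e^Z,\qquad Z=\sum_Ba_B+\sum_{z\in A\cap A'}\theta_z\theta'_z\pi_z.$$
Here $\pi_z$ does not depend on the signs and satisfies $0\le\pi_z\le8\omega(z)/R$.

By Condition 1 and the independence of the signs, $\mathbb EZ=0$ and $\mathbb EZ^2\le C(\mathcal E_1+\varepsilon^4\mathcal E_2)/R^2$. By Condition 3 and Cauchy–Schwarz, $|Z|\le24L/R$. If $m\le R/(24L)$, then $\mathbb Ee^{mZ}\le1+m^2\mathbb EZ^2$. The copies are independent, so for the whole network
$$1+\chi^2\big(\mathbb EQ^{\otimes m}\,\|\,P^{\otimes m}\big)\le\exp\big\{Cm^2(\mathcal E_1+\varepsilon^4\mathcal E_2)/R\big\}.$$
When $m$ is below the stated bound, the total variation distance between these two laws is less than $1/4$. A successful test would make it at least $0.9\cdot\frac23-\frac13>\frac14$. ∎

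### A.2 Lower Bound in Theorem 1

**Gadget.** Put $M=\lceil\varepsilon^{-4}\rceil$, $\beta_1=1$, and $\beta_j=M\beta_{j-1}^2$. Take $\beta_J$ sites and $J$ nested partitions of them. Blocks at level $j$ have size $\beta_j$ and mass $\omega_j=2^{j-J}/J$.

For each block, we observe the OR of its own source and those of the blocks containing it. At level one these variables are the $X_z$. Together with the outputs, they form a Bayesian network on a tree with at most $3\beta_J$ nodes, under $P$ and under every alternative.

**Attack.** Put $r_1=0$ and $r_j=2\beta_{j-1}/\beta_j\le1/4$ for $j\ge2$. Call the top block *exposed*. Each exposed block at level $j$ independently does one of the following:

- With probability $r_j$, it sets $\rho_B=0$ and exposes its children.
- With probability $r_j$, it sets $\rho_B=2$.
- Otherwise, it sets $\rho_B=1$ and puts one uniformly chosen site of $B$ in $A$.

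Blocks that are not exposed have $\rho_B=1$. In top-down order the $\rho_B-1$ are martingale differences, which gives Condition 1. If $B$ chooses a site, then all larger blocks containing $B$ have multiplier zero, all blocks inside $B$ have multiplier one, and no other site of $B$ is chosen. This gives Condition 2.

A block at level $j$ is exposed with probability $\phi_j=\prod_{i>j}r_i=2^{J-j}\beta_j/\beta_J$. Hence $\mathbb E\psi\ge\sum_j\frac12\,2^{J-j}\omega_j=\frac12$. There are at most $2\beta_J$ blocks, so Condition 3 holds with $L=2\beta_J$.

**Evidence.** At level $j\ge2$ we have $\mathrm{Var}(\rho_B)=2\phi_{j-1}$. Thus
$$\mathcal E_1=\sum_{j=2}^J\frac{\beta_J}{\beta_j}\,\omega_j^2\,(2\phi_{j-1})^2=\frac{16}{J^2\beta_J}\sum_{j=2}^J\frac{\beta_{j-1}^2}{\beta_j}\le\frac{16\varepsilon^4}{J\beta_J}.$$
A given site is chosen at level $j$ with probability at most $2^{J-j}/\beta_J$. If two attacks choose it at levels $j$ and $j'$, then $\omega(z)\le2\omega_{\min(j,j')}$. Thus
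$$\mathcal E_2\le\frac4{J^2\beta_J}\sum_{j,j'}2^{-|j-j'|}\le\frac{12}{J\beta_J}.$$

**Conclusion.** If $M>n^{1/8}$ or $n$ is bounded by a constant, then $\Lambda\le C$, and (1) with $d=0$ suffices. Otherwise, take the largest $J$ with $M\beta_J=M^{2^{J-1}}\le n^{1/8}$. Then $J\ge c\Lambda$. Use $R=\lfloor n/(3\beta_J)\rfloor$ copies and pad with constant nodes. Proposition 1 gives
$$m\ge c\min\{n/\beta_J^2,\ \sqrt{nJ}/\varepsilon^2\}.$$
The first term is at least $n^{3/4}M^2$, which exceeds the second. ∎

### A.3 Proof of Theorem 2

**Gadget.** Let $t$ be a large multiple of $16$ and put $k=7^{t/16}$. By Chernoff's bound, a uniform word in $[6]^t$ agrees with a fixed word in more than $3t/8$ positions with probability at most $e^{-at}$, where
$$a=\tfrac38\log\tfrac94+\tfrac58\log\tfrac34>0.124>\tfrac1{16}\log7.$$
A greedy choice therefore gives $k$ words, any two of which agree in at most $3t/8$ positions. Identify a word $\tau$ with the set $\{(i,\tau_i):i\in[t]\}$.

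The sites are the $k^{96}$ points of $[7]^{[t]\times[6]}$. A block of type $\tau$ is obtained by fixing all coordinates outside $\tau$. There are $k^{80}$ blocks of each of the $k$ types, and each has mass $k^{-80}$.

**Network.** Consider a prefix of length $j$ of a codeword, together with an assignment to the coordinates outside that prefix. Create a node for the OR of the sources whose type extends the prefix and whose block is consistent with the assignment. For $j=t$ these nodes are the sources, and for $j=0$ they are the $X_z$.

Each node with $j<t$ is an OR of at most six nodes with prefix length $j+1$. It can be computed with at most five gates of in-degree at most two. There are at most $(6/7)^jk^{96}$ nodes with prefix length $j$. Including the outputs, the gadget has at most $36k^{96}$ nodes.

**Attack.** Choose a type $\tau$ and an assignment $w\in[7]^\tau$ uniformly, and let $S=\{z:z_\tau=w\}$. This set has $k^{80}$ sites, one in each block of type $\tau$. Call a block of another type $\tau'$ *touched* if it meets $S$. Its fixed coordinates must then agree with $w$ on $\tau\setminus\tau'$, a set of size at least $5t/8$. Each block is therefore touched with probability at most $k^{-10}$, and at most $k^{71}$ blocks are touched.

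Independently for each touched block, set $\rho_B=k$ with probability $1/k$ and $\rho_B=0$ otherwise. All other blocks have $\rho_B=1$. Let $A$ consist of the sites in $S$ whose $k-1$ blocks of types other than $\tau$ all have multiplier zero.

Conditions 1 and 2 hold by construction. Condition 3 holds with $L=1$, because
$$\psi\le1,\qquad \mathbb E\psi=(1-1/k)^{k-1}\ge1/e,\qquad \sum_B\omega_B(\rho_B-1)^2\le k^{71-80+2}\le1.$$

**Evidence.** We have $\mathrm{Var}(\rho_B)\le k^{-9}$, so $\mathcal E_1\le k^{81-160-18}=k^{-97}$. Two attacks contribute to $\mathcal E_2$ only if they choose the same $(\tau,w)$, which has probability $k^{-17}$. Hence $\mathcal E_2\le k^{-17+80-160}=k^{-97}$.

**Conclusion.** With $R=k^{97}$, Proposition 1 gives $m\ge ck^{97}$ for a network with at most $36k^{193}$ nodes. Since $k$ ranges over the powers of $7$, padding with constant nodes gives $m\ge cn^{97/193}$ for all large $n$. Smaller $n$ are covered by decreasing $c$. ∎

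## B Upper Bounds

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a function of independent samples and $Z_{-i}$ does not depend on sample $i$, then $\mathrm{Var}(Z)\le\sum_i\mathbb E(Z-Z_{-i})^2$. We always take $Z_{-i}$ to be the same statistic with the visits of sample $i$ removed.

### B.1 Proof of Theorem 3

Count weights give $V\le N=\lambda^2$. By Lemma 1 with $\alpha=0.1$, it suffices to show that $G\ge K\sqrt N$ with probability at least $0.9$ when $\mathrm{TV}(P,Q)\ge\varepsilon$.

Put $x_s=(M_s-1)_+h_s$. By (2),
$$G\ge\sum_s\min\{\lambda x_s^2,x_s\}\ge\sum_s(x_s-1/\lambda)=\sum_sx_s-\sqrt N. \tag{4}$$

Call a visit *active* if the values $h_s$ of the cells visited earlier by that sample sum to less than one. Let $\tilde I_s$ indicate an active visit, let $\tilde\nu_s=\mathbb E_Q\tilde I_s$, and let $\tilde M_s$ count active visits. Every sample satisfies $\sum_s\tilde I_sh_s\le2$. Define
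$$\eta_1=\sum_{s:\,m\tilde\nu_s\ge1}\tilde\nu_sh_s,\qquad \eta_2=\sum_{s:\,m\tilde\nu_s<1}\tilde\nu_s|\Delta_s|.$$
By Markov's inequality and (2), a sample has an inactive visit with probability at most $\eta_1+\eta_2$. Lemma 2(b) then gives
$$\varepsilon\le\sqrt{20\eta_1}+\eta_1+2\eta_2.$$
Thus $\eta_1\ge c\varepsilon^2$ or $\eta_2\ge c\varepsilon$. In the second case, Cauchy–Schwarz and (2) give $\sum_{s:\,m\tilde\nu_s<1}\tilde\nu_s^2h_s\ge c\varepsilon^2/N$.

Let $Z=\sum_s(\tilde M_s-1)_+h_s\le\sum_sx_s$. For $m\ge2$ we have $\mathbb E(\mathrm{Bin}(m,\nu)-1)_+\ge c\min\{m\nu,m^2\nu^2\}$. Therefore
$$\mathbb EZ\ge c\min\{m\varepsilon^2,\ m^2\varepsilon^2/N\}.$$
By our choice of $m$, this is at least any prescribed multiple of $\sqrt N$. Moreover, $0\le Z-Z_{-i}\le2$ and
$$\sum_i(Z-Z_{-i})=\sum_s\tilde M_s\mathbf 1\{\tilde M_s\ge2\}h_s\le2Z.$$
Hence $\mathrm{Var}(Z)\le4\mathbb EZ$. Chebyshev's inequality and (4) complete the proof. ∎

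### B.2 Upper Bound in Theorem 1

#### B.2.1 Main Argument

First use $C\log(n+1)$ samples, and reject if some node has an empirical frequency of zeros below $3/8$. By Hoeffding's inequality, this step has error at most $0.1$ under $P$ and under any $Q$ with $\min_vQ(X_v=0)<1/4$. We may therefore assume
$$Q(X_v=0)\ge1/4\quad\text{for every }v. \tag{5}$$
Every skeleton inherits this property.

From here on, cells are the refined cells (3), and $h_s$ is the squared Hellinger distance between the two conditional laws of $Y_v$ in cell $s$. Call $s$ *regular* if $0<\mu_s/12\le\nu_s\le12\mu_s$. Call a visit *active* if this cell and all cells visited earlier are regular, and the earlier values $h_s$ sum to less than one. Define $\tilde I_s$ and $\tilde\nu_s$ as before.

Let $H_i$ be the Hellinger distance between the marginals of $P$ and $Q$ on $T_i$, and put
$$\eta_*=\sum_s\tilde\nu_sh_s,\qquad \xi=100\sum_{i=1}^{J-1}4^ib_iH_i^2.$$
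We need two results, which are proved in Sections B.2.2 and B.2.3.

- **(R1)** $H^2(P,Q)\le12\eta_*+2\xi$ and $\mathrm{TV}(P,Q)\le\sqrt{20\eta_*}+\eta_*+\xi$.
- **(R2)** For $0<\eta\le1$, the main test with $C(b_0)\sqrt{nJ}/\eta$ samples distinguishes $Q=P$ from $\eta_*\ge\eta$, with both errors at most $0.1$.

**Size of the hierarchy.** Once $b_i\ge n^{1/8}$, each level reduces the size by a factor of at least $n^{1/16}$ or reaches the root. Consequently,
$$J\le C\log(2+\log n/\log D),\qquad J^4\max_{i\ge1}b_i\le C\sqrt n. \tag{6}$$
For $i\ge7$, each of the six values preceding $b_i$ is at least $\sqrt{b_i}$. Thus $b_i\le D\prod_{1\le j<i}b_j^{1/3}$ for every $i\ge1$. For $1\le i<J$, this gives
$$b_i\sqrt{|T_i|/|T_1|}\le D\prod_{1\le j<i}\big(\sqrt2\,b_j^{-1/6}\big)\le D\,32^{-(i-1)}. \tag{7}$$

**Hellinger separation.** Write $\mathcal L_n=\log\log(n+16)$. We prove by induction on $n$ that, under (5), at most $C_1\sqrt{n\mathcal L_n}/\eta$ samples distinguish $Q=P$ from $H^2(P,Q)\ge\eta$, with errors at most $1/3$.

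Suppose the claim is available for the trees $T_i$ with $1\le i<J$, and fix $0<\xi_0\le1$. Test each $T_i$ at separation $\xi_0/(100\cdot8^ib_i)$. Reduce the error to $2^{-i}/10$ by taking a majority of $O(i)$ independent runs. Together, these *skeleton tests* reject $P$ with probability at most $0.1$. If $\xi>\xi_0$, some $H_i^2$ exceeds its separation, so they reject with probability at least $0.9$. By (7), their total cost is at most
$$CC_1\sum_{i=1}^{J-1}\frac{i\,8^ib_i\sqrt{|T_i|\mathcal L_n}}{\xi_0}\le\frac{C_2C_1D\sqrt{|T_1|\mathcal L_n}}{\xi_0}, \tag{8}$$
where $C_2$ is absolute. If $J=1$, there are no skeleton tests and $\xi=0$. This covers the base case.

Take $D=2^{33}$ and $\xi_0=\eta/4$. Choose an absolute constant $b_0>2$ with $4C_2D\sqrt{2/b_0}\le1/2$. If $J>1$, then $|T_1|\le2n/b_0<n$. The induction hypothesis therefore applies, and (8) is at most half of the claimed budget.

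If $H^2(P,Q)\ge\eta$ and $\xi\le\eta/4$, then (R1) gives $\eta_*\ge\eta/24$. By (R2) and (6), the main test detects this within the other half of the budget when $C_1$ is large enough. The combined errors are at most $0.2$, which completes the induction.

**Total variation separation.** Build a new hierarchy with $b_0=1$ and
$$D=\max\big\{2^{33},\ \lfloor\min(\varepsilon^{-1/2},n^{1/4})\rfloor\big\}.$$
By (6), $J\le C\Lambda$. Run the skeleton tests with $\xi_0=\varepsilon/2$, using the Hellinger test just constructed. By (8), they cost at most
$$C\sqrt{n\mathcal L_n}\,\varepsilon^{-3/2}\le C\sqrt{n\Lambda}\,\varepsilon^{-2}.$$
The inequality holds because $\mathcal L_n\le C(\Lambda+\log(1/\varepsilon))$, so that $\varepsilon\mathcal L_n\le C\Lambda$.

If $\mathrm{TV}(P,Q)\ge\varepsilon$ and $\xi\le\varepsilon/2$, then (R1) gives $\eta_*\ge c\varepsilon^2$. By (R2), the main test detects this with $C\sqrt{n\Lambda}/\varepsilon^2$ samples. Including the initial check, both errors are at most $0.3$. ∎

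#### B.2.2 Showing that Irregular Cells Are Rarely Visited

Fix $1\le i<J$. For $u\in T_i\setminus T_{i+1}$, let $u^+$ be its nearest ancestor in $T_{i+1}$. Partition these nodes into at most $2b_i$ *classes*, so that the map $u\mapsto u^+$ is injective on each class.

For a fixed class, go through the nodes $v\in T_{i+1}$ in topological order. At $v$, first reveal $X_u$ for the class member with $u^+=v$, if there is one. Then reveal the children of $v$ in $T_{i+1}$. No strict descendant of $u^+$ is revealed before $X_u$. Hence, under both $P$ and $Q$,
$$\text{the law of }X_u\text{ given the revealed values is its law given }X_{u^+}. \tag{9}$$

Apply Lemma 2(c) to this sequence, whose Hellinger distance is at most $H_i$. A union bound over classes and levels shows that, with $Q$-probability at least $1-\xi$,
$$\left|\log\frac{P(X_u\mid X_{u^+})}{Q(X_u\mid X_{u^+})}\right|\le2^{-i}\qquad\text{for all }1\le i<J\text{ and }u\in T_i\setminus T_{i+1}.$$

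The probability of cell $(v,j)$ is the probability of $X_{v_j}=0$ times the transition probabilities between its checkpoints. There is at most one nontrivial transition per level, and $\sum_i2^{-i}\le1$. On the event above, (5) therefore implies that every visited cell has $\nu_s/\mu_s\in[1/(4e),2e]$, and so is regular.

It follows that a sample has an inactive visit with probability at most $\xi+\eta_*$. Parts (a) and (b) of Lemma 2 now give (R1).

#### B.2.3 Lower Bounding the Signal

Use Lemma 1 with $\alpha=1/(20\kappa)$ and $\lambda=\sqrt{nJ/\alpha}$. For each outcome $y$ we have $\mathbb E_PV\le nJ$, because $\mathbb E_PM_s(M_s-1)\le m^2\mu_s^2$. The total probability of rejecting $P$ is thus at most $2\alpha\kappa=0.1$.

Now suppose $\eta_*\ge\eta$. Let $h_{s,y}$ be the squared Hellinger distance for the binary outcome $\mathbf 1\{Y_v=y\}$. Since $h_{s,y}\le h_s\le\sum_yh_{s,y}$, we can fix $y$ with $\sum_s\tilde\nu_sh_{s,y}\ge\eta/\kappa$.

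Keep only the regular cells with $m\mu_sh_{s,y}\ge1/\lambda$, and write $k_s=h_{s,y}$ for them. Irregular cells have $\tilde\nu_s=0$. The other discarded cells contribute at most $12nJ/(m\lambda)\le\eta/(2\kappa)$ when $C(b_0)$ is large. From now on, sums run over the kept cells, and
$$\frac\eta{2\kappa}\le\theta:=\sum_s\tilde\nu_sk_s\le2.$$
For these cells, (2) gives
$$W_s\Delta_s^2\ge\min\Big\{\lambda k_s^2,\frac{k_s}{m\mu_s}\Big\}=\frac{k_s}{m\mu_s}.$$

Take $m$ even and split the samples into two halves. Let $\tilde M'_s$ count active visits in the first half, and let $M''_s$ count all visits in the second. Then
$$G\ge\sum_s\tilde M'_sk_sz_s,\qquad z_s=\min\Big\{\frac{M''_s}{m\mu_s},\lambda\Big\}. \tag{10}$$

We have $\mathbb Ez_s\ge c$. To see this, note that $\lambda m\mu_s\ge\max\{1,m\mu_s\}$ and $M''_s\sim\mathrm{Bin}(m/2,\nu_s)$ with $\nu_s\ge\mu_s/12$. If $m\mu_s\le1$, use $\Pr(M''_s\ge1)\ge cm\mu_s$. Otherwise, apply the Paley–Zygmund inequality to $M''_s$.

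Thus $Z=\sum_s\tilde\nu_sk_sz_s$ has mean at least $c\theta$. Removing a sample changes $Z$ by at most $12F/m$, where $F$ is the following function of that sample:
$$F=\sum_s\frac{\tilde\nu_sk_s}{\nu_s}I_s.$$
We show in Section B.2.4 that
$$\mathbb E_QF^2\le C\sqrt n\,\theta. \tag{11}$$
By Efron–Stein, $\mathrm{Var}(Z)/\theta^2\le C\sqrt n/(m\theta)$. For large $C(b_0)$, we therefore have $Z\ge c\theta$ with probability at least $0.98$.

Given the second half, the sum in (10) consists of $m/2$ independent terms in $[0,2\lambda]$, each with mean $Z$. When $Z\ge c\theta$, its mean is at least any prescribed multiple of $\lambda$. Chebyshev's inequality gives $G\ge K\lambda$ with conditional probability at least $0.98$. By Lemma 1, the acceptance probability is at most $0.04+\alpha\le0.1$. This proves (R2).

#### B.2.4 Bounding the Second Moment of $F$

All expectations here are under $Q$. Fix $j$, and consider only the kept cells of the form $(v,j)$. For $1\le i\le j$ and $u\in T_i$, let $u_i=u,u_{i+1},\dots,u_j$ be the checkpoints of $u$. Define
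$$A_u=\sum_{v:\,v_i=u}\tilde I_{(v,j)}k_{(v,j)},\qquad F^{(i)}=\sum_{u\in T_i}\mathbb E[A_u\mid X_{u_i},\dots,X_{u_j}].$$
At each level, $0\le A_u\le2$ and $\sum_u\mathbb EA_u\le\theta$.

The event (3) fixes all of $X_{v_1},\dots,X_{v_j}$. Therefore $F^{(1)}$ is exactly the part of $F$ with index $j$. At level $j$, the variable $A_u$ vanishes unless $X_u=0$. By (5), this gives $0\le F^{(j)}\le4\theta$.

For $i<j$, linearity gives
$$F^{(i)}-F^{(i+1)}=\sum_{u\in T_i\setminus T_{i+1}}D_u,$$
where
$$D_u=\mathbb E[A_u\mid X_{u_i},\dots,X_{u_j}]-\mathbb E[A_u\mid X_{u_{i+1}},\dots,X_{u_j}].$$
In the order used for (9), the values $X_{u_{i+1}},\dots,X_{u_j}$ are revealed before $X_u$. The $D_u$ in one class are therefore martingale differences. Hence
$$\mathbb E\big(F^{(i)}-F^{(i+1)}\big)^2\underset{(a)}{\le}2b_i\sum_u\mathbb ED_u^2\underset{(b)}{\le}4b_i\theta.$$

- Inequality (a) uses orthogonality within classes and Cauchy–Schwarz across classes.
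- Inequality (b) uses $\mathbb ED_u^2\le\mathbb EA_u^2\le2\mathbb EA_u$.

Apply the triangle inequality in $L^2(Q)$ over $i$ and $j$. Since $\theta\le2$, we obtain $\mathbb EF^2\le CJ^4\theta\max_{i\ge1}b_i$. Together with (6), this proves (11).

## C Supporting Lemmas

**Lemma 1 (Weighted Collision Test).** *Suppose that, along a finite filtration indexed by the cells, $M_s$ and $W_s\in[0,\lambda]$ are predictable and the outcomes in cell $s$ are conditionally independent $\mathrm{Ber}(q_s)$ variables. For $0<\alpha<1$ and $K=(512/\alpha)^2$:*

*(a) If $q=p$, then $\Pr(\text{reject})\le\Pr(V>\lambda^2)+\alpha$.*

*(b) For every $q$, $\Pr(\text{accept and }G\ge K\lambda)\le\alpha$.*

**Proof:** Set the weights to zero from the first index at which the partial sum defining $V$ would exceed $\lambda^2$. This change is predictable and has no effect on the event $\{V\le\lambda^2\}$. We may therefore assume that $V\le\lambda^2$ always.

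Write $a_s=M_s(M_s-1)$, $g_s=W_sa_s\Delta_s^2$, and $G_j=\sum_{s\le j}g_s$. Expanding $O_{s,i}-p_s=(O_{s,i}-q_s)+\Delta_s$ shows that $U_s$ has conditional mean $a_s\Delta_s^2$ and conditional variance
$$2a_sq_s^2(1-q_s)^2+4a_s(M_s-1)q_s(1-q_s)\Delta_s^2.$$
Thus $D_s=W_sU_s-g_s$ is a martingale difference. Its conditional variance satisfies $\sigma_s^2\le2y_s^2+4g_sy_s$, where
$$y_s=W_s\sqrt{a_s}\,q_s(1-q_s)\le W_s\sqrt{a_s}\,\gamma_s+\sqrt{\lambda g_s}.$$
Here we used $q_s(1-q_s)\le\gamma_s+|\Delta_s|$.

If $q=p$, the total variance is at most $2\lambda^2$. Doob's inequality bounds the rejection probability by $8/K^2\le\alpha$, which proves (a).

In general, whenever $\Gamma\ge\max\{\lambda,G_j\}$,
$$\sum_{s\le j}\sigma_s^2\le4\lambda^2+4\lambda\Gamma+4\Gamma\big(\lambda+\sqrt{\lambda\Gamma}\big)\le16\,\Gamma^{3/2}\lambda^{1/2}. \tag{12}$$
Let $\tau$ be the first $j$ with $G_j\ge K\lambda$. The event $\{\tau=j\}$ is known before step $j$. If $\tau$ exists and the test accepts, then
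$$\sum_{s<\tau}D_s\le-K\lambda/4\qquad\text{or}\qquad D_\tau\le-G_\tau/4.$$
For the first event, apply Chebyshev's inequality to the stopped martingale, using (12) with $\Gamma=K\lambda$. For the second, apply it conditionally on the past of step $\tau$, using (12) with $\Gamma=G_\tau$. Each event has probability at most $256/\sqrt K=\alpha/2$. ∎

**Lemma 2 (Stopped Chain Rule).** *Let $P,Q$ be laws of a sequence of $r$ symbols from finite alphabets. Let $h_t$ and $\delta_t$ be the squared Hellinger and total variation distances between their conditional laws at step $t$. Let $R_t$ be the conditional likelihood ratio of $P$ to $Q$ at the observed symbol. Let $e_t,f_t\in\{0,1\}$ be predictable, with $e_t$ nonincreasing, and put $\zeta=Q(e_r=0)$. Then:*

*(a) $H^2(P,Q)\le10\,\mathbb E_Q\sum_te_th_t+2\zeta$.*

*(b) $\mathrm{TV}(P,Q)\le\big(20\,\mathbb E_Q\sum_te_tf_th_t\big)^{1/2}+\mathbb E_Q\sum_te_t(1-f_t)\delta_t+\zeta$.*

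*(c) For $0<\beta\le1$, $\;Q(\max_t|\log R_t|>\beta)\le50H^2(P,Q)/\beta^2$.*

**Proof:** All expectations are under $Q$. Let $\ell_t=\prod_{i\le t}\sqrt{R_i}$. Given the past, $\sqrt{R_t}$ has mean $1-h_t$ and $R_t$ has mean at most one. Thus $\ell_t$ and $\ell_t^2$ are supermartingales. For any stopping time $\tau\le r$,
$$\mathbb E(\ell_\tau-1)^2\le2(1-\mathbb E\ell_\tau)\le2H^2(P,Q). \tag{13}$$

For (a), put $a=\mathbb E\sum_te_th_t$. Stop at the first $t\ge0$ for which $t=r$, $\ell_t>2$, or $e_{t+1}=0$. Then $1-\mathbb E\ell_\tau=\mathbb E\sum_{t\le\tau}\ell_{t-1}h_t\le2a$. Since $x\le2(x-1)^2$ for $x\ge2$, equation (13) gives $\mathbb E[\ell_\tau;\ell_\tau>2]\le8a$. Therefore
$$1-H^2(P,Q)=\mathbb E\ell_r\ge\mathbb E[\ell_\tau;\tau=r]\ge1-2a-8a-2\zeta.$$

For (b), use $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$ to obtain
$$\Big(1-\prod_tR_t\Big)_+\le\Big(1-\prod_{t:\,e_tf_t=1}R_t\Big)_++\sum_te_t(1-f_t)(1-R_t)_++\mathbf 1\{e_r=0\}.$$
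The left side has mean $\mathrm{TV}(P,Q)$. The first term on the right has mean $\mathrm{TV}(P',Q)$, where $P'$ follows $P$ when $e_tf_t=1$ and follows $Q$ otherwise. Bound this by $\sqrt2H(P',Q)$ and apply (a) without stopping. Finally, $(1-R_t)_+$ has conditional mean $\delta_t$.

For (c), stop when $|\log\ell_t|$ first exceeds $\beta/4$, or at $r$ if it never does. The threshold is crossed whenever some $|\log R_t|$ exceeds $\beta$. At a crossing, $|\ell_\tau-1|\ge1-e^{-\beta/4}\ge\beta/5$. Apply Markov's inequality to (13). ∎

**Lemma 3 (Skeletons).** *Every rooted tree $T$ with at most two children per node has a $b$-skeleton $T'$. Join each nonroot node of $T'$ to its nearest strict ancestor in $T'$. In the resulting tree each node has at most two children, and the marginal on $T'$ of any network on $T$ is a network on this tree.*

**Proof:** Process $T$ from the leaves upward. Mark $v$ if $v$, together with the descendants joined to it through unmarked nodes, forms a set of at least $b$ previously unmarked nodes. These sets are disjoint, so at most $|T|/b$ nodes are marked. Every connected component of unmarked nodes has fewer than $b$ nodes.

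Let $T'$ consist of the marked nodes, their lowest common ancestors, and the root. The closure of $k\ge1$ nodes under lowest common ancestors has at most $2k-1$ nodes, which gives the size bound. The nodes outside $T'$ whose nearest $T'$-ancestor is $v$ lie in at most two unmarked components, so there are at most $2b$ of them.

By closure under lowest common ancestors, each of the two subtrees below $v$ contains at most one $T'$-child of $v$. Given $X_v$, these subtrees are independent of each other and of the rest of the tree. This proves the remaining claims. ∎
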